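\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Null}{Null}

\title[Colouring and Rigidity of Unit-Distance Representations]{Colouring and Rigidity of\\ Unit-Distance Representations:\\ Lower Bounds of Order $(2-o(1))^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

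\begin{document}

\begin{abstract}
We study how the dimension and the radius of a unit-distance representation of a graph constrain its other geometric representations. All results are for sufficiently large~$d$. We show that some graph with a unit-distance representation in~$\Q^d$ has orthogonality dimension, and hence chromatic number, at least $c\,2^d/d^4$, and that measurable subsets of~$\R^d$ avoiding distance one have upper density at most $Cd^42^{-d}$. For representations in a ball of radius~$R$, where $1/2\le R\le\sqrt{5/8}$, we determine the largest value of both graph parameters: it is $(2R)^d$ up to a polynomial factor. Finally, we extend the Beckman--Quarles theorem by proving that every map from $\R^d$ or $\Q^d$ to~$\R^D$ that preserves unit distances preserves all distances, provided that $D\le 2^d/d^{33}$.
\end{abstract}

\maketitle

\section{Introduction}

A unit-distance representation of a graph has two natural costs, its dimension and its radius. De Carli Silva and Tun\c{c}el~\cite{CST} studied both. When the dimension is free, the least radius is governed by the Lov\'asz theta number, and it is the same for balls as for hyperspheres. The least dimensions of several kinds of representation are bounded by the chromatic number through sandwich theorems. Their ellipsoid problems prescribe the dimension and minimize the size. We ask what a representation of given dimension and radius implies about the other parameters in the sandwich, and how many new dimensions are needed before the representation can be shrunk.

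The first question contains the Hadwiger--Nelson problem in high dimensions. Frankl and Wilson~\cite{FW} proved that $\chi(\R^d)\ge(1.207+o(1))^d$, and Raigorodskii~\cite{Rai00} raised the base to~$1.239$. For measurable colourings, the theta bound of Oliveira and Vallentin~\cite{OV} gives the base~$1.165$, which Bachoc, Passuello and Thiery~\cite{BPT} improved to~$1.268$. By a recent theorem of Davies~\cite{Dav1}, measurable bounds hold for arbitrary colourings as well; see~\cite{OAI,KKV} for dimensions two and three. We know of no larger published base. The upper bound $(3+o(1))^d$ of Larman and Rogers~\cite{LR} was recently lowered to $(3\sqrt3/2+o(1))^d$; see~\cite{Dav2} and the work of Hoffman cited there.

We prove that, for large~$d$,
\[
  \chi(\R^d)\ \ge\ \chi(\Q^d)\ \ge\ c\,2^d/d^4,
\]
and that the same bound holds for the orthogonality dimension. We also bound the density of measurable sets avoiding distance one by $Cd^42^{-d}$. The bound $2^{-d}$ is known for sets made of separated blocks~\cite{KMOR}; we reach it for all measurable sets, up to a polynomial factor. For balls of radius $R\in[1/2,\sqrt{5/8}]$ our method gives the exact exponential rate, namely $(2R)^d$. Exponential lower bounds for $R>1/2$ go back to~\cite{Rai12}.

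The second question leads to the theorem of Beckman and Quarles~\cite{BQ}: for $d\ge2$, a map $\R^d\to\R^d$ that preserves unit distances is an isometry. Whether this persists for maps $\R^d\to\R^D$ with $D>d$ is a case of the Aleksandrov--Rassias problem~\cite{Ras}. It fails once $D\ge\chi(\R^d)-1$, since the colour classes can be sent to the vertices of a regular simplex, as in Dekster's map $\R^2\to\R^6$~\cite{Dek}. We prove that it holds for large~$d$ and all $D\le2^d/d^{33}$, with no regularity assumption. So the first dimension in which it fails lies between $(2-o(1))^d$ and $(2.6+o(1))^d$. We do not close this gap, and our estimates say nothing in small dimensions.

The proofs strengthen the theta bound. The autocorrelation of a set avoiding distance one vanishes at that distance to order about~$d/2$, and we use this to obtain the base~$2$ in Section~\ref{sec:flat}. Sections~\ref{sec:meas} and~\ref{sec:rigid} extend the bound from sets to measurable vector representations. Section~\ref{sec:transfer} removes measurability.

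\section{Preliminaries}

Throughout, $d$ exceeds some absolute constant, and $c,C$ denote positive absolute constants that may change from line to line. We write $\norm{\cdot}$ for the Euclidean and $L^2$ norms, $|X|$ for Lebesgue measure, $B(R)$ for the closed ball of radius~$R$ about the origin of~$\R^d$, and $V_j$ for the volume of the unit ball of~$\R^j$. An \emph{isometry} is a distance-preserving map, not necessarily onto.

Graphs are finite. A \emph{unit-distance representation} of~$G$ in~$\R^d$ is a map $u\colon V(G)\to\R^d$ that sends adjacent nodes to points at distance~$1$. As in~\cite{CST}, $\dim(G)$ is the least dimension of such a representation, and $\dim_h(G)$ is the least dimension of one contained in a hypersphere of squared radius at most~$1/2$. The \emph{orthogonality dimension} $\dim_o(G)$ is the least $D$ for which the nodes can be sent to unit vectors of~$\R^D$ so that adjacent nodes get orthogonal vectors. By~\cite[Section~4]{CST},
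\begin{equation}\label{eq:sandwich}
  \vartheta(\overline G)\le\dim_o(G)\le\dim_h(G)+1\le\chi(G).
\end{equation}
For a positive semidefinite matrix $A$ of order~$D$, the number $\Ecal_\infty(G;A)$ is the minimum of $\max_i u(i)^TAu(i)$ over unit-distance representations in~$\R^D$, or $+\infty$ if there is none.

A \emph{unit pair} is a pair of points of~$\R^d$ at distance~$1$. Let $\sigma$ be the uniform probability measure on the unit sphere. ``Almost every unit pair'' refers to the pairs $(x,x+v)$ under $dx\,d\sigma(v)$. We use the classical fact that a polynomial times the uniform measure on the unit sphere of~$\R^j$ has Fourier transform $O((1+\norm\xi)^{-(j-1)/2})$.

Two points of~$\Q^d$ at distance less than~$2$ have a common neighbour in~$\Q^d$ at distance~$1$. Indeed, a positive definite rational form in at least four variables represents every positive rational~\cite[Chapter~IV]{Ser}, and we apply this in the bisecting hyperplane. Hence a map on~$\Q^d$ that preserves unit distances is bounded on bounded sets.

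For $j\in\{1,2\}$, a function belongs to~$\Ccal^j$ if its domain is covered, up to a null set, by countably many measurable sets on each of which it agrees with a $C^j$ function. Its derivatives are then well defined almost everywhere. They obey the usual rules, and they vanish almost everywhere on each level set. The class $\Ccal^j$ is closed under smooth operations, under division where the denominator is nonzero, and under gluing along countable measurable partitions. It contains the Sobolev space $H^j_{\mathrm{loc}}$, with the same derivatives~\cite[Section~3.10]{Zie}.

A function is \emph{flat} if it belongs to $\Ccal^1$ and its gradient vanishes almost everywhere. Indicator functions of measurable sets are flat, and the operations just listed preserve flatness.

\section{Radius, dimension and rigidity}

\begin{theorem}\label{thm:space}
\begin{enumerate}[(i)]
\item If $X\subseteq\R^d$ is measurable and contains no unit pair, then $|X\cap Q|\le Cd^42^{-d}|Q|$ for every cube~$Q$ of side at least~$d^3$.
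\item Some graph $G$ with a unit-distance representation in~$\Q^d$ satisfies $\chi(G)\ge\dim_o(G)\ge c\,2^d/d^4$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ball}
Let $1/2\le R\le\sqrt{5/8}$, and let $\mathsf p$ be any of the parameters $\dim_o$, $\dim_h+1$ and~$\chi$. Then
\[
  c\,d^{-5/2}(2R)^d\le\max\{\mathsf p(G):\Ecal_\infty(G;I_d)\le R^2\}\le C\,d^{5/2}(2R)^d.
\]
\end{theorem}

For $1/2<R<1/\sqrt2$, every graph in Theorem~\ref{thm:ball} has a representation on a hypersphere of radius at most~$R$, and $\vartheta(\overline G)\le1/(1-2R^2)$; see~\cite[Section~3]{CST}. Thus, moving a representation from a ball to a hypersphere costs nothing in radius, but it can raise the dimension exponentially.

\begin{theorem}\label{thm:rigid}
Let $D\le2^d/d^{33}$. Every map from $\Q^d$ or $\R^d$ to~$\R^D$ that preserves unit distances is an isometry.
\end{theorem}

These theorems are proved in Section~\ref{sec:transfer}. The last one has the following consequences for graphs.

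\begin{corollary}
Let $D\le2^d/d^{33}$. For every positive definite $A$ of order~$D$, the numbers $\Ecal_\infty(G;A)$ with $\dim(G)\le d$ are unbounded. Moreover, there is a graph $G$ with $\dim(G)\le d$ such that adding one edge raises its dimension above~$D$.
\end{corollary}
\begin{proof}
Fix an integer $M\ge3$ and put $z:=Me_1$. Let $G_1,G_2,\dots$ be the unit-distance graphs on increasing finite sets that contain $0$ and~$z$ and exhaust~$\Q^d$. Suppose that each $G_j$ has a representation $u_j$ in~$\R^D$ with $u_j(0)=0$ and $\norm{u_j(z)}\le M-1$. Every rational point is joined to~$0$ by a path of rational unit steps, so a subsequence of $(u_j)$ converges pointwise. Its limit contradicts Theorem~\ref{thm:rigid}. Hence, for some~$j$, all representations of~$G_j$ in~$\R^D$ keep $0$ and~$z$ more than $M-1$ apart. Then $\Ecal_\infty(G_j;A)\ge\lambda_{\min}(A)(M-1)^2/4$, and $G_j$ with the extra edge $\{0,z\}$ has no representation in~$\R^D$.
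\end{proof}

\section{A theta bound for flat representations}\label{sec:flat}

Choose $m$ with $2m+1\in\{d-1,d-2\}$, and write points of~$\R^d$ as $x=(x',x'')$ with $x'\in\R^{2m+1}$. Call $\tau\in\R^d$ \emph{vertical} if $\tau'=0$. For an even function $h\in L^1(\R)$, put $\hat h(\omega):=\int h(s)\cos(\omega s)\,ds$, and let $K_h$ be the Fourier multiplier on $L^2(\R^d)$ with symbol $\hat h(\norm{\xi'})$. It acts on vector functions coordinatewise. Set $r_0:=\sqrt{1-1/d}$ and
\[
  \eta(h):=\inf_p\ \sup_{r_0\le r\le1}\ \norm{h-p\,1_{[-r,r]}}_{L^1(\R)},
\]
where $p$ ranges over polynomials of degree less than~$2m$.

\subsection{Vanishing to high order}

Distance correlations are smooth in high dimensions, a fact familiar from the study of distance sets~\cite{MS}. For flat functions, a zero of the correlation at every unit pair also kills its derivatives.

\begin{theorem}\label{thm:key}
Let $a,b\in L^2(\R^d;\R^k)$ with $a$ flat, and suppose that $a(x)\cdot b(y)=0$ for almost every unit pair. Then, for every even $h\in L^1(\R)$ and every vertical $\tau$ with $\norm\tau\le d^{-1/2}$,
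\[
  \Bigl|\int a(x)\cdot(K_hb)(x+\tau)\,dx\Bigr|\le\eta(h)\,\norm a\,\norm b.
\]
\end{theorem}
\begin{proof}
The left side is continuous in~$\tau$, so it suffices to treat almost every~$\tau$. Put $r:=\sqrt{1-\norm\tau^2}$, and let $\sigma'$ be the uniform probability measure on the unit sphere of~$\R^{2m+1}$. For almost every $(\tau,x'')$, the slices $\alpha:=a(\cdot,x'')$ and $\beta:=b(\cdot,x''+\tau'')$ are in~$L^2$, the slice $\alpha$ is flat, and $\alpha(x')\cdot\beta(x'+rv)=0$ for almost every $(x',v)$. By Cauchy--Schwarz in~$x''$, it is enough to prove that $|\int\alpha\cdot K_h\beta|\le\eta(h)\norm\alpha\norm\beta$.

Let $d\mu:=(2\pi)^{-2m-1}\,\overline{\hat\alpha}\cdot\hat\beta\,d\xi$, a measure of total variation at most $\norm\alpha\norm\beta$. Define
\[
  \psi(t):=\iint e^{it\xi\cdot v}\,d\sigma'(v)\,d\mu(\xi),
  \qquad
  \psi_1(s):=\int\cos(s\norm\xi)\,d\mu(\xi).
\]
For a sequence $I=(i_1,\dots,i_j)$ of coordinates, put
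\[
  u_I(x'):=\int v_{i_1}\cdots v_{i_j}\,\beta(x'+rv)\,d\sigma'(v).
\]
The Fourier transform of $v_{i_1}\cdots v_{i_j}\,d\sigma'$ is $O((1+\norm\xi)^{-m})$. So $u_I\in H^m$, and for $j\le m$ we may differentiate under the integral to get
\[
  \psi^{(j)}(r)=\sum_{|I|=j}\int\alpha\cdot\partial_Iu_I.
\]
Now $\alpha\cdot u_I=0$ almost everywhere. Differentiate this identity $j$ times in the class~$\Ccal^1$. Since $\alpha$ is flat, we obtain $\alpha\cdot\partial_Iu_I=0$ almost everywhere. Hence $\psi^{(j)}(r)=0$ for $0\le j\le m$.

A coordinate of~$v$ has density proportional to $(1-s^2)^{m-1}$ under~$\sigma'$. Therefore $t^{2m-1}\psi(t)$ is a constant multiple of $\int_{-t}^t(t^2-s^2)^{m-1}\psi_1(s)\,ds$. Differentiating in~$t^2$ at $t=r$ gives
\[
  \int_{-r}^r(r^2-s^2)^j\psi_1(s)\,ds=0\qquad(0\le j\le m-1).
\]
As $\psi_1$ is even, it is orthogonal on $[-r,r]$ to every polynomial $p$ of degree less than~$2m$. Thus $\int\alpha\cdot K_h\beta=\int h\psi_1=\int(h-p1_{[-r,r]})\psi_1$, and $|\psi_1|\le\norm\alpha\norm\beta$.
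\end{proof}

\subsection{A dual solution}

\begin{lemma}\label{lem:kernel}
There is an even $h\in L^1(\R)$ such that $\hat h\ge0$ on~$\R$, $\hat h\ge1$ on $[-1,1]$, and $\eta(h)\le Cd^42^{-d}$.
\end{lemma}
\begin{proof}
Put $n:=2m$ and $t_1:=(1+r_0)/2$. Let $y=y_\omega$ solve
\[
  y''=Uy\ \text{ on }[\tfrac12,t_1],\qquad U(t):=\frac{m^2}{t^2}-\omega^2,\qquad y(\tfrac12)=0,\quad y'(\tfrac12)=1,
\]
and set $\Gamma(\omega):=y_\omega(t_1)^2$. The interval has length $r_0/2$, so $\Gamma$ is an even entire function of exponential type at most~$r_0$; see~\cite[Chapter~1]{PT}. It is nonnegative on~$\R$.

If $|\omega|\le1$, then $U\ge m(m-1)/t^2$. Comparison with the solution for this potential gives
\begin{equation}\label{eq:Glow}
  \Gamma(\omega)\ge\Bigl(\frac{(2t_1)^m-(2t_1)^{1-m}}{2(2m-1)}\Bigr)^2\ge\frac{c\,2^d}{d^2},
\end{equation}
because $2t_1\ge2-1/d$.

For $0<\omega\le n$, define $\Theta\ge0$ by $\cosh\Theta=n/\omega$, and put
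\[
  \Lambda:=n\Theta-\omega\sinh\Theta=2\int_{1/2}^{m/\omega}\sqrt{U(t)}\,dt.
\]
The equality follows from the substitution $t=m/(\omega\cosh\theta)$. We claim that
\begin{equation}\label{eq:Gup}
  \Gamma(\omega)\le4e^\Lambda\quad(0<\omega\le n),\qquad
  \Gamma(\omega)\le\frac2{1+\omega^2-n^2}\quad(\omega\ge n).
\end{equation}
Note that $U$ decreases. While $U>0$ we have $y,y'\ge0$, and $E:=y'+\sqrt U\,y$ satisfies $E'\le\sqrt U\,E$. So $y$ and $y'$ are at most $e^{\Lambda/2}$ there. Where $U\le0$, the quantity $\tilde E:=y^2+(y')^2/(1-U)$ satisfies $\tilde E'\le2yy'/(1-U)\le\tilde E$, so it grows by a factor less than~$2$. This proves~\eqref{eq:Gup}.

Hence $\Gamma\in L^1$. By the Paley--Wiener theorem,
\[
  h_0(s):=\frac1\pi\int_0^\infty\Gamma(\omega)\cos(\omega s)\,d\omega
\]
is supported in $[-r_0,r_0]$, and $\hat h_0=\Gamma$.

We approximate $\cos(\omega s)$ on $[-1,1]$ by a polynomial $p_\omega$ of degree less than~$n$. For $0<\omega\le n$, Bernstein's estimate on the ellipse with semi-axes $\cosh\Theta$ and $\sinh\Theta$ bounds its $j$th Chebyshev coefficient by $2e^{-j\Theta+\omega\sinh\Theta}$. If $\Theta\ge1/n$, truncating the series gives an error of at most $2e^{-\Lambda}/(1-e^{-\Theta})\le4ne^{-\Lambda}$. If $\Theta<1/n$, then $\Lambda\le1$, and $p_\omega:=0$ meets the same bound. For $\omega>n$, take $p_\omega:=0$. By~\eqref{eq:Gup}, the polynomial $p:=\frac1\pi\int_0^\infty\Gamma(\omega)p_\omega\,d\omega$ satisfies $|h_0-p|\le Cn^2$ on $[-1,1]$. Thus $\eta(h_0)\le Cd^2$. Divide $h_0$ by the right side of~\eqref{eq:Glow}.
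\end{proof}

From now on, $K$ denotes the operator $K_h$ given by Lemma~\ref{lem:kernel}. We combine it with the tensor-square argument that Lov\'asz~\cite{Lov} used for the first inequality in~\eqref{eq:sandwich}.

\begin{lemma}\label{lem:low}
Let $Q$ be an axis-parallel cube of side at least~$d^3$, and let $u\colon\R^d\to\R^D$ be bounded, measurable and zero outside~$Q$. Then
\[
  \int(u\otimes u)\cdot K(u\otimes u)\ \ge\ \frac c{D|Q|}\Bigl(\int\norm{u(x)}^2\,dx\Bigr)^2.
\]
\end{lemma}
\begin{proof}
Put $\phi(x):=\norm{u(x)}^2$. Since $K$ is positive semidefinite, we may discard the traceless part of $u\otimes u$. So the left side is at least $D^{-1}\int\phi\,K\phi$. Let $\tilde\phi$ be obtained by convolving $\phi$, in each coordinate of~$x'$, with the probability density $(1-\cos\delta s)/(\pi\delta s^2)$, where $\delta:=d^{-1/2}$. This density has spectrum $[-\delta,\delta]$, so $\int\phi\,K\phi\ge\norm{\tilde\phi}^2$. It has mass at most $2d^{-3/2}$ outside $[-d^2,d^2]$. Hence at least half of the mass of~$\tilde\phi$ lies in a cube of volume at most $(1+2/d)^d|Q|$. Apply Cauchy--Schwarz.
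\end{proof}

\begin{proposition}\label{prop:flat}
Let $u\colon\R^d\to\R^D$ be flat, with $u(x)\cdot u(y)=0$ for almost every unit pair. Then $X:=\{x:u(x)\ne0\}$ satisfies
\begin{align}
  |X\cap Q|&\le CDd^42^{-d}|Q|&&\text{for every cube $Q$ of side at least $d^3$,}\label{eq:cube}\\
  |X\cap B(R)|&\le CDd^{5/2}|B(1/2)|&&\text{for }R^2\le5/8.\label{eq:ball}
\end{align}
\end{proposition}
\begin{proof}
We may assume that $\norm{u(x)}=1$ on~$X$, that $X$ lies in the given cube or ball, and that the cube is axis-parallel. Theorem~\ref{thm:key} with $a=b=u\otimes u$ gives
\begin{equation}\label{eq:upper}
  \int(u\otimes u)\cdot K_h(u\otimes u)\le\eta(h)|X|.
\end{equation}
So~\eqref{eq:cube} follows from Lemmas~\ref{lem:kernel} and~\ref{lem:low}.

For~\eqref{eq:ball}, put $\varrho^2:=5/4+1/d$ and $h(s):=V_{2m}(\varrho^2-s^2)_+^m$. Then $K_h$ is convolution in~$x'$ with the indicator function of the ball of radius~$\varrho$. If $T_{2m}$ is the Chebyshev polynomial, then $(\varrho^2-s^2)^m-(-1)^m2^{1-2m}T_{2m}(s)$ has degree less than~$2m$. Therefore
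\[
  \eta(h)\le CV_{2m}\bigl(4^{-m}+(\varrho^2-r_0^2)^m\bigr)\le CV_{2m}4^{-m}\le Cd^{3/2}|B(1/2)|.
\]
For $x,y\in B(R)$ we have
\[
  1_{\norm{x'-y'}\le\varrho}\ \ge\ 1-\norm{x'-y'}^2/\varrho^2\ \ge\ (1/d+2x'\cdot y')/\varrho^2.
\]
Multiply by $(u(x)\cdot u(y))^2$ and integrate over $x,y$ in the slice $X_{x''}$ of~$X$ at height~$x''$. The term with $x'\cdot y'$ integrates to a squared norm. The other term is at least $c|X_{x''}|^2/(dD)$, since $\int u\otimes u\,dx'$ is a $D\times D$ matrix of trace $|X_{x''}|$. The heights lie in a unit ball of dimension at most~$2$, so the left side of~\eqref{eq:upper} is at least $c|X|^2/(dD)$.
\end{proof}

\section{Measurable orthogonal representations}\label{sec:meas}

Let $Z=(Z_1,\dots,Z_d)$ be indeterminates. A family of polynomials $P_x\in\R[Z]$, indexed by $x\in\R^d$, is \emph{flat} if each coefficient is a flat function of~$x$. The degree may depend on~$x$. For such a family,
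\begin{equation}\label{eq:generic}
  P_x(x)=0\ \Longrightarrow\ P_x=0\qquad\text{for almost every }x.
\end{equation}
Indeed, the iterated derivatives of $x\mapsto P_x(x)$ are the Taylor coefficients of~$P_x$ at~$x$, up to factorials, and they vanish almost everywhere on its zero set.

The next result attaches to almost every point a polynomial model of a given representation. The models vary in a flat way, and they satisfy the orthogonality relations on all of~$\R^d$.

\begin{proposition}\label{prop:structure}
Let $J$ be an invertible symmetric $k\times k$ matrix. Let $F\colon\R^d\to\R^k$ be measurable, with $F(x)^TJF(y)=0$ for almost every unit pair. Then there is a flat family of $k\times k$ polynomial matrices $M_x(Z)$ with the following properties.
\begin{enumerate}[(i)]
\item For almost every~$x$, the nonzero columns of~$M_x$ are linearly independent at $Z=x$, and $F(x)$ lies in the column space of $M_x(x)$.
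\item For almost every unit pair $(x,y)$, we have $M_x(z)^TJM_y(\tilde z)=0$ for every unit pair $(z,\tilde z)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\begin{corollary}\label{cor:meas}
The bounds \eqref{eq:cube} and~\eqref{eq:ball} hold in each of the following cases.
\begin{enumerate}[(i)]
\item $X=\{x:u_x\ne0\}$, where $u_x\in\R[Z]^D$ is a flat family and, for almost every unit pair $(x,y)$, we have $u_x(z)\cdot u_y(\tilde z)=0$ for every unit pair $(z,\tilde z)$.
\item $X=\{x:u(x)\ne0\}$, where $u\colon\R^d\to\R^D$ is measurable and $u(x)\cdot u(y)=0$ for almost every unit pair.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By Fubini, there is a unit vector $e$ such that the polynomial $t\mapsto u_x(te)$ is nonzero for almost every $x\in X$. Its leading coefficient is a flat function of~$x$. The identity $u_x(te)\cdot u_y((t+1)e)=0$ makes the leading coefficients orthogonal. Apply Proposition~\ref{prop:flat}.

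(ii) Use Proposition~\ref{prop:structure} with $J=I$, and apply~(i) to the first nonzero column of~$M_x$.
\end{proof}

\section{Measurable unit-distance representations}\label{sec:rigid}

\begin{lemma}\label{lem:centre}
Let $T\colon\R^d\to\R^D$ be an isometry. If $\norm{w-T(x+v)}=1$ for all $v$ in a set of positive $\sigma$-measure, then $w=T(x)$.
\end{lemma}
\begin{proof}
The function $v\mapsto\norm{w-T(x+v)}^2-\norm v^2$ is affine. It vanishes on a set that affinely spans~$\R^d$, and hence at $v=0$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $\rho,\tilde\rho\in\R(t)^D$ satisfy $\norm{\rho(t)-\tilde\rho(t\pm1)}=1$ identically, for both signs. Then there are $\lambda,\gamma,\tilde\gamma\in\R^D$ such that, as $|t|\to\infty$,
\[
  \rho(t)=\lambda t+\gamma+o(1),\qquad\tilde\rho(t)=\lambda t+\tilde\gamma+o(1),\qquad\norm{\gamma-\tilde\gamma}^2=1-\norm\lambda^2.
\]
If $\norm\lambda=1$, then $\rho(t)=\tilde\rho(t)=\lambda t+\gamma$.
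\end{lemma}
\begin{proof}
Since $\norm{\tilde\rho(t+1)-\tilde\rho(t-1)}\le2$, the map $\tilde\rho$ grows at most linearly, and $\rho$ has the same slope. In the limit, $\norm{\tilde\gamma-\gamma\pm\lambda}=1$, which gives the displayed identity. Suppose that $\norm\lambda=1$, so that $\gamma=\tilde\gamma$. Let $u,\tilde u$ be the two remainder terms. Adding the squares of the two hypotheses gives
\[
  2\lambda\cdot\bigl(\tilde u(t+1)-\tilde u(t-1)\bigr)+\sum_\pm\norm{\tilde u(t\pm1)-u(t)}^2=0.
\]
Sum over a coset of $2\Z$ that avoids the poles. The first term telescopes to zero, so $u(t)=\tilde u(t\pm1)$ identically. Thus $\tilde u$ is periodic and tends to zero, and $u=\tilde u=0$.
\end{proof}

\begin{theorem}\label{thm:measrigid}
Let $D\le2^d/d^{33}$. If $g\colon\R^d\to\R^D$ is measurable and $\norm{g(x)-g(y)}=1$ for almost every unit pair, then $g$ agrees almost everywhere with an isometry.
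\end{theorem}
\begin{proof}
\emph{Step 1: rational models.} On $\R^D\times\R\times\R$, define
\[
  J(w,\alpha,\beta):=(2w,\beta,\alpha),\qquad\ell(w):=(w,\tfrac12-\norm w^2,1).
\]
Then $\ell(w)^TJ\ell(\tilde w)=1-\norm{w-\tilde w}^2$. Apply Proposition~\ref{prop:structure} to $F:=\ell\circ g$, and let $X$ be the set where $M_x$ has exactly one nonzero column~$a_x$.

The form $J$ is positive definite on the hyperplane $\alpha=\beta$. For almost every $x\notin X$ there are two independent columns. Eliminating $\alpha-\beta$ between them gives a flat family of nonzero polynomial vectors with values in this hyperplane. So Corollary~\ref{cor:meas}(i) yields
\begin{equation}\label{eq:holes}
  |Q\setminus X|\le C(D+1)d^42^{-d}|Q|\le Cd^{-29}|Q|
\end{equation}
for every cube $Q$ of side~$d^3$.

For almost every $x\in X$, the vector $a_x(x)$ is a nonzero multiple of $\ell(g(x))$. Let $\beta_x$ be the last coordinate of~$a_x$. The polynomial $a_x^TJa_x-\beta_x^2$ vanishes at~$x$, and so it vanishes identically by~\eqref{eq:generic}. After discarding a null set from~$X$, we therefore have $a_x=\beta_x\,\ell(\rho_x)$ for a rational map $\rho_x\in\R(Z)^D$ with $\rho_x(x)=g(x)$.

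Call $x,y\in X$ \emph{linked} if $\norm{\rho_x(z)-\rho_y(\tilde z)}=1$ for every unit pair $(z,\tilde z)$ with $\beta_x(z)\beta_y(\tilde z)\ne0$. Almost every unit pair in~$X$ is linked. Let $S$ be the set of unit vectors~$v$ such that $x$ and $x+v$ are linked for almost every $x\in X\cap(X-v)$. Then $\sigma(S)=1$. Choose coordinates with $e_d\in S$.

\emph{Step 2: chains.} Put $Q_0:=[0,d^3]^d$ and $k:=d^4$. The convolution power $\sigma^{*k}$ has a density that is positive almost everywhere on $B(k)\supseteq Q_0$. So almost every $z\in Q_0$ is a sum of $k$ vectors from~$S$. For such~$z$, apply~\eqref{eq:holes} to the $k+1$ translates of~$Q_0$ by the partial sums. This shows that $x$ and $x+z$ are joined by a chain of $k$ links for all but a fraction $d^{-2}$ of the points $x\in Q_0$. We may take all data to be Borel, so that being joined by such a chain is a measurable relation. By Fubini, there are $x_0\in X$ and a set $Y$ in the cube $Q:=x_0+Q_0$ such that
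\begin{equation}\label{eq:Y}
  |Q\setminus Y|\le d^{-2}|Q|
\end{equation}
and each $y\in Y$ is joined to~$x_0$ by a chain of $k$ links.

Given a line $t\mapsto z+te$ with $\norm e=1$, let $\lambda_x$ and $\gamma_x$ be the coefficients of $t$ and~$1$ in the expansion of $\rho_x(z+te)$ at infinity. Put $\lambda:=\lambda_{x_0}$. Apply Lemma~\ref{lem:line} along the chains, and then Fubini. For almost every line we get $\norm\lambda\le1$, and for almost every $y\in Y$ the polynomial $\beta_y$ is nonzero on the line and
\begin{equation}\label{eq:chain}
  \lambda_y=\lambda,\qquad\norm{\gamma_y-\gamma_{x_0}}\le k\sqrt{1-\norm\lambda^2}.
\end{equation}

\emph{Step 3: the slope has length one.} Suppose that $\norm\lambda<1$ for one such line, and discard the exceptional points from~$Y$. Define $w(y):=(\gamma_y-\gamma_{x_0})/\sqrt{1-\norm\lambda^2}$ on~$Y$, and $w:=0$ elsewhere. The function $w$ is flat, since $\gamma_y$ is a piecewise rational function of the coefficients of~$a_y$. By~\eqref{eq:chain} and Lemma~\ref{lem:line}, we have $\norm{w(y)}\le k$, and $\norm{w(x)-w(y)}=1$ whenever $x,y\in Y$ are linked.

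Let $\tau:=e_d/d$, which is vertical. Put $u(x):=w(x+\tau)-w(x)$ if $x,x+\tau\in Y$, and $u(x):=0$ otherwise. By~\eqref{eq:Y}, for at least half of the points $x\in Q$, all of $x,x+\tau,\dots,x+d\tau$ lie in~$Y$. For almost every such~$x$ the first and last of these are linked, so $\sum_{i<d}\norm{u(x+i\tau)}^2\ge1/d$. Hence $\int\norm{u(x)}^2dx\ge|Q|/(2d^2)$, and Lemma~\ref{lem:low} gives
\begin{equation}\label{eq:Elow}
  E:=\int(u\otimes u)\cdot K(u\otimes u)\ge\frac{c|Q|}{d^4D}.
\end{equation}

For $i\in\{0,1\}$, define the flat functions
\[
  a^i(x):=\ell(w(x))\otimes u(x-i\tau),\qquad b^i(x):=J\ell(w(x))\otimes u(x-i\tau).
\]
They vanish outside~$Y$, their squared $L^2$ norms are at most $Ck^6|Q|$, and $a^i(x)\cdot b^j(y)=0$ for almost every unit pair. Where $u(x)\ne0$, the vector $\ell(w(x+\tau))-\ell(w(x))$ has the form $(u(x),*,0)$, and its image under~$J$ has the form $(2u(x),0,*)$. It follows that
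\[
  2E=\sum_{i,j\in\{0,1\}}(-1)^{i+j}\int a^i(x+i\tau)\cdot(Kb^j)(x+j\tau)\,dx.
\]
By Theorem~\ref{thm:key} and Lemma~\ref{lem:kernel}, $E\le Cd^42^{-d}k^6|Q|=Cd^{28}2^{-d}|Q|$. With~\eqref{eq:Elow}, this gives $D\ge c\,2^d/d^{32}$, a contradiction for large~$d$.

\emph{Step 4: propagation.} Thus $\norm\lambda=1$ for almost every line. By Lemma~\ref{lem:line}, all the maps along a chain from~$x_0$ restrict to the same unit-speed affine map on almost every line. So $T:=\rho_{x_0}$ is an isometry, and $g(y)=\rho_y(y)=T(y)$ for $y\in Y$.

The set $Y^*:=\{x:g(x)=T(x)\}$ therefore has positive measure. By Lemma~\ref{lem:centre}, it contains almost every $x$ with $\sigma\{v:x+v\in Y^*\}>0$. Hence $Y^*$ is invariant, up to null sets, under translation by almost every unit vector. By continuity of translation in $L^1_{\mathrm{loc}}$, this holds for every unit vector. These vectors generate~$\R^d$, so $Y^*$ has full measure.
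\end{proof}

\section{From arbitrary to measurable representations}\label{sec:transfer}

Transfer principles for colourings were proved in~\cite{OAI,Dav1,KKV}. We need one for vector-valued maps that also lets us return to a prescribed point. We obtain it by sampling on fine lattices. In Sections~\ref{sec:lattice} and~\ref{sec:back}, implied constants may depend on~$d$, and Fourier transforms use the characters $e^{-2\pi i\,\xi\cdot x}$.

\subsection{Lattice limits}\label{sec:lattice}

For a positive integer~$N$, let $\sigma_N$ be the uniform probability measure on $S_N:=\{a\in\Z^d:\norm a=N\}$. For $d\ge5$ we have $\#S_N\asymp N^{d-2}$. Magyar, Stein and Wainger~\cite[Section~3 and Proposition~4.1]{MSW} proved that, uniformly in~$\theta$,
\begin{equation}\label{eq:msw}
  \hat\sigma_N(\theta)=\sum_{q\ge1}\sum_{l\in\Z^d}\gamma_N(q,l)\,\Psi(q\theta-l)\,\hat\sigma\bigl(N(\theta-l/q)\bigr)+O(N^{2-d/2}).
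\end{equation}
Here $\gamma_N(q,l)=O(q^{1-d/2})$, and $\Psi$ is a smooth function supported in $[-\frac14,\frac14]^d$ and equal to~$1$ near~$0$. We use three consequences.
\begin{enumerate}[(S1)]
\item For each $\eps>0$ there is $L$ such that, for large~$N$, we have $|\hat\sigma_N(\theta)|\le\eps$ unless $\theta$ is within $L/N$ of a rational point with denominator at most~$L$.
\item For fixed $\alpha\in\Q^d$ and $\xi\in\R^d$, we have $\hat\sigma_N(\alpha+\xi/N)=\hat\sigma(\xi)\hat\sigma_N(\alpha)+o(1)$.
\item For every finite $Y\subseteq\Z^d$, we have $(\sigma_N*\sigma_N)(Y)=O\bigl((\#Y/N^d)^{1/2}\bigr)$.
\end{enumerate}
The first two follow term by term from the decay of~$\hat\sigma$, since the sum over~$q$ converges uniformly. For the third, the $q$th term of~\eqref{eq:msw} has norm $O(q^{1-d/4}N^{-d/4})$ in $L^4([0,1]^d)$. So $\norm{\hat\sigma_N}_4^4=O(N^{-d})$ for $d\ge9$, and we apply Parseval and Cauchy--Schwarz.

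Let $f\colon\Q^d\to\R^D$ be bounded on bounded sets, and let $\mathsf Z$ be the profinite completion of~$\Z^d$. Let $N\to\infty$ through a subsequence of the factorials along which $\sigma_N$ converges to a probability measure $\kappa$ on~$\mathsf Z$, and
\[
  N^{-d}\sum_{a\in\Z^d}\delta_{(a/N,\;a,\;f(a/N))}
\]
converges vaguely to a measure $\pi$ on $\R^d\times\mathsf Z\times\R^D$. The projection of~$\pi$ to $\R^d\times\mathsf Z$ is Haar measure. Let $\pi_{x,\zeta}$ be the conditional probability measures on~$\R^D$.

\begin{proposition}\label{prop:transfer}
We have $0\in\supp\kappa$. Suppose that a polynomial $P$ satisfies $P(f(x),f(y))=0$ for all rational unit pairs, and let $\zeta'\in\supp\kappa$. Then, for almost every $\zeta$ and almost every unit pair $(x,y)$, the polynomial $P$ vanishes on $\supp\pi_{x,\zeta}\times\supp\pi_{y,\zeta+\zeta'}$.
\end{proposition}
\begin{proof}
If $q$ divides~$N$, then $\sigma_N(q\Z^d)=\#S_{N/q}/\#S_N\asymp q^{2-d}$. So every neighbourhood of~$0$ has positive $\kappa$-measure.

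For $\phi\in C_c(\R^d\times\R^D)$, put $\phi_N(a):=\phi(a/N,f(a/N))$ and $\phi_\infty(x,\zeta):=\int\phi(x,w)\,d\pi_{x,\zeta}(w)$. For two such functions $\phi,\psi$, we claim that
\begin{equation}\label{eq:count}
  N^{-d}\sum_a\phi_N(a)(\sigma_N*\psi_N)(a)\ \longrightarrow\ \int\phi_\infty\cdot\bigl((\sigma\times\kappa)*\psi_\infty\bigr).
\end{equation}
By Parseval, the left side is $N^{-d}\int\overline{\hat\phi_N}\,\hat\psi_N\,\hat\sigma_N$. The part outside the neighbourhoods in~(S1) is $O(\eps)$, with a constant depending on $\phi$ and~$\psi$. Inside them, substitute $\theta=\alpha+\xi/N$. Then $N^{-d}\hat\phi_N(\theta)$ converges boundedly to $\hat\phi_\infty(\xi,\alpha)$, and likewise for~$\psi$. By~(S2), $\hat\sigma_N(\theta)\to\hat\sigma(\xi)\hat\kappa(\alpha)$. Now let $\eps\to0$ and $L\to\infty$. Plancherel's theorem on $\R^d\times\mathsf Z$ gives~\eqref{eq:count}.

Let $\varphi\in C_c(\R^d)$ be nonnegative, and define $W(\zeta')$ to be
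\[
  \int\varphi(x)\varphi(x+v)P(w,\tilde w)^2\,d\pi_{x,\zeta}(w)\,d\pi_{x+v,\zeta+\zeta'}(\tilde w)\,dx\,d\zeta\,d\sigma(v).
\]
Only bounded values of $w,\tilde w$ occur. Expanding $P^2$ into monomials and using~\eqref{eq:count}, we get $\int W\,d\kappa=0$. The function $W$ is nonnegative, and it is continuous because translation is continuous in~$L^2$. So it vanishes on $\supp\kappa$. Take a sequence of functions $\varphi$ whose supports exhaust~$\R^d$.
\end{proof}

Let $g_\zeta(x)$ be the lexicographically least point of the compact set $\supp\pi_{x,\zeta}$. Taking $\zeta'=0$, we see that, for almost every~$\zeta$, the measurable map $g_\zeta$ satisfies
\begin{equation}\label{eq:slice}
  P(g_\zeta(x),g_\zeta(y))=0\qquad\text{for almost every unit pair.}
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:space} and~\ref{thm:ball}}

Theorem~\ref{thm:space}(i) is~\eqref{eq:cube} for $u=1_X$.

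Let $U$ be a cube of side~$d^3$ or the ball $B(R)$. Suppose that $\dim_o(G)\le D$ for every unit-distance graph $G$ on a finite subset of $U\cap\Q^d$. By compactness of the sphere, there is a map $f$ from $U\cap\Q^d$ to unit vectors of~$\R^D$ that sends unit pairs to orthogonal pairs. Extend $f$ by zero, and take $P(w,\tilde w):=w\cdot\tilde w$. For almost every~$\zeta$, the map $g_\zeta$ satisfies~\eqref{eq:slice} and has unit length almost everywhere on~$U$. Corollary~\ref{cor:meas}(ii) gives $D\ge c\,2^d/d^4$ for the cube and $D\ge c\,d^{-5/2}(2R)^d$ for the ball. By~\eqref{eq:sandwich}, this proves Theorem~\ref{thm:space}(ii) and the lower bound in Theorem~\ref{thm:ball}.

Rogers~\cite{Rog} showed that, for $1<t<d$, a ball of radius~$t$ in~$\R^d$ can be covered by $Cd^{5/2}t^d$ unit balls. So $B(R)$ can be covered by $Cd^{5/2}(2R)^d$ balls of radius $1/2-1/d$. None of them contains a unit pair, so they give a colouring. This proves the upper bound in Theorem~\ref{thm:ball}.\qed

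\subsection{Proof of Theorem~\ref{thm:rigid}}\label{sec:back}

Let $f\colon\Q^d\to\R^D$ preserve unit distances, and take $P(w,\tilde w):=1-\norm{w-\tilde w}^2$. By~\eqref{eq:slice} and Theorem~\ref{thm:measrigid}, almost every $g_\zeta$ agrees almost everywhere with an isometry~$T_\zeta$. Proposition~\ref{prop:transfer} and Lemma~\ref{lem:centre} show that $\pi_{x,\zeta}$ is the point mass at $T_\zeta(x)$ for almost every $(x,\zeta)$. They also show that, for each $\zeta'\in\supp\kappa$, we have $T_{\zeta+\zeta'}=T_\zeta$ for almost every~$\zeta$.

Let $\mathsf Z_0$ be the closed subgroup generated by $\supp\kappa$. Applying~(S3) to unions of residue classes within $B(2N)$ shows that $\kappa*\kappa$ is absolutely continuous. So $\mathsf Z_0$ has positive measure, and is therefore open. Hence $T_\zeta$ equals a single isometry~$T$ for almost every $\zeta\in\mathsf Z_0$. By vague convergence, for all $\eps,L>0$,
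\begin{equation}\label{eq:few}
  \#\{a\in\Z^d\cap\mathsf Z_0:\norm a\le LN,\ \norm{f(a/N)-T(a/N)}\ge\eps\}=o(N^d).
\end{equation}

Fix $x\in\Q^d$. For large~$N$, the point $Nx$ is integral and lies in~$\mathsf Z_0$. Draw $a,b$ independently from~$\sigma_N$. With probability tending to~$1$, we have $Nx+a+b\in\mathsf Z_0$. So \eqref{eq:few} and~(S3) show that $(f-T)(x+a/N+b/N)\to0$ in probability.

Pass to a subsequence along which $(a/N,\ f(x+a/N),\ b/N)$ converges in distribution, say to $(v,w,\tilde v)$. By~(S2), both $v$ and $\tilde v$ have law~$\sigma$. Also, $\tilde v$ is independent of $(v,w)$. Almost surely,
\[
  \norm{w-T(x+v+\tilde v)}=1\qquad\text{and}\qquad\norm{f(x)-w}=1.
\]
Lemma~\ref{lem:centre} gives first $w=T(x+v)$ almost surely, and then $f(x)=T(x)$. This proves the theorem for~$\Q^d$.

If $f$ is defined on~$\R^d$, apply this to every congruent copy of~$\Q^d$. Then $f$ preserves all rational distances. Given $x\ne y$ and $\eps>0$, choose $z$ at rational distances from $x$ and~$y$ with $\norm{z-y}<\eps$. The triangle inequality shows that $\norm{f(x)-f(y)}$ is within $2\eps$ of $\norm{x-y}$.\qed

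\appendix

\section{Proof of Proposition~\ref{prop:structure}}\label{sec:appendix}

We first enlarge $\R F(x)$ to a subspace that has a Taylor series at almost every point. We then show that the series lies in a rational subspace. The second step is modelled on the algebraicity arguments of Webster~\cite{Web} for real hypersurfaces and of Timorin~\cite{Tim} for planarizations. We do not use their theorems.

\subsection{Taylor series}

Let $\mathcal S$ be the class of functions all of whose iterated derivatives, including those of order zero, belong to~$\Ccal^2$. Mixed derivatives commute on~$\Ccal^2$. So each $u\in\mathcal S$ has a formal Taylor series $\hat u_x\in\R[[Z-x]]$ at almost every~$x$. The class $\mathcal S$ is closed under piecewise rational operations.

\begin{lemma}\label{lem:smooth}
There is a $k\times k$ matrix function $n$ with entries in~$\mathcal S$ such that $F(x)$ lies in the column space of $n(x)$ for almost every~$x$, and $n(x)^TJn(y)=0$ for almost every unit pair.
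\end{lemma}
\begin{proof}
For a measurable field of subspaces $N(x)\subseteq\R^k$, let $N^\circ(x)$ consist of the vectors that are $J$-orthogonal to $N(x+v)$ for $\sigma$-almost every~$v$. Suppose that the columns of a measurable matrix function $p$ span~$N$, and that $\varphi>0$ is measurable with $\varphi\,pp^T$ bounded. Then, almost everywhere,
\begin{equation}\label{eq:polar}
  N^\circ=\Null\bigl((\sigma*(\varphi\,pp^T))J\bigr).
\end{equation}
The convolution of~$\sigma$ with any bounded measurable function lies in $H^2_{\mathrm{loc}}\subseteq\Ccal^2$.

Put $\tilde N:=(\R F)^\circ$ and $N:=\tilde N^\circ$. The operation $\circ$ reverses inclusions and comes from a symmetric relation. Since $\R F\subseteq\tilde N$, we get $\R F\subseteq N\subseteq\tilde N$ and $N^\circ=\tilde N$ almost everywhere. Let $n,\tilde n$ be the $k\times k$ matrices in reduced column echelon form that span $N,\tilde N$. It remains to show that their entries lie in~$\mathcal S$.

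By~\eqref{eq:polar}, they lie in~$\Ccal^2$. Suppose that their derivatives of order less than~$j$ lie in~$\Ccal^2$, and let $I$ be a sequence of $j\ge1$ coordinates. For almost every~$v$, apply $\partial_I$ in~$x$ to the identity $\tilde n(x+v)^TJn(x)=0$. Multiply on the left by $(\varphi\tilde n)(x+v)$, where $\varphi>0$ is small enough to make all the products below bounded, and integrate over~$v$. We obtain
\[
  \bigl(\sigma*(\varphi\,\tilde n\tilde n^T)\bigr)J\,\partial_In=-\sum\bigl(\sigma*(\varphi\,\tilde n\,\partial_{I_1}\tilde n^T)\bigr)J\,\partial_{I_2}n,
\]
where the sum runs over the splittings of~$I$ into complementary subsequences with $I_1$ nonempty. The right side, and the matrix multiplying $\partial_In$, lie in~$\Ccal^2$. By~\eqref{eq:polar}, this system determines each column of $\partial_In$ modulo~$N$. These columns vanish almost everywhere in the pivot rows of~$n$, which determines them completely. So $\partial_In$ is a piecewise rational expression in functions from~$\Ccal^2$, and it lies in~$\Ccal^2$. The same argument applies to $\partial_I\tilde n$.
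\end{proof}

\subsection{Rationality}

Fix a unit pair $(x,y)$ and a second vector of indeterminates~$W$. Put $v:=W-Z$ and
\[
  \mathcal O:=\R[[Z-x,W-y]]/(v\cdot v-1).
\]
We may assume that $x_d\ne y_d$. Then $\mathcal O$ is the power series ring in $Z_1-x_1,\dots,Z_{d-1}-x_{d-1}$ and $W-y$. Its fraction field $\Omega$ contains the fraction fields $\K$ of $\R[[Z-x]]$ and $\K'$ of $\R[[W-y]]$. The quadric $v\cdot v=1$ is irreducible, so its coordinate ring embeds in~$\mathcal O$.

\begin{lemma}\label{lem:field}
Inside~$\Omega$, we have $\K'\cap\K(W)=\R(W)$.
\end{lemma}
\begin{proof}
Let $\phi\in\K'\cap\K(W)$. Write $P_1\phi=P_0$, where $P_0,P_1\in\R[[Z-x]][W]$ have degree at most~$j$ in~$W$ and $P_1\ne0$ in~$\Omega$. For a vector of indeterminates~$\nu$, expand $\phi(W+s\nu)=\sum_ic_i(\nu)s^i$, where $c_i\in\K'[\nu]$ is homogeneous of degree~$i$. Define the homogeneous polynomial
\[
  \Delta(\nu):=\det\bigl(c_{j+1+i-i'}(\nu)\bigr)_{0\le i,i'\le j}.
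\]
Let $\nu$ have entries in an algebraic closure of~$\Omega$, with $\nu\cdot\nu=\nu\cdot v=0$. The Taylor substitution $W\mapsto W+s\nu$ preserves $v\cdot v-1$. Hence
\[
  P_1(Z,W+s\nu)\,\phi(W+s\nu)=P_0(Z,W+s\nu).
\]
Comparing the coefficients of $s^{j+1},\dots,s^{2j+1}$ gives $\Delta(\nu)=0$.

So $\Delta$ vanishes on the section of the projective quadric $\nu\cdot\nu=0$ by~$v^\perp$. This section is irreducible and spans~$v^\perp$. If $\Delta$ did not vanish on the whole quadric, the section would be a component of its zero set there. Then $v^\perp$ would be defined over the algebraic closure of~$\K'$. Since $v\cdot v=1$, the vector $v$ would be algebraic over~$\K'$, whereas $Z_1$ is transcendental over~$\K'$. Therefore $\Delta(\nu)=0$ whenever $\nu\cdot\nu=0$.

Extend scalars to~$\C$, and choose linear coordinates $w_1,\dots,w_d$ for~$W$ dual to a basis $\nu_1,\dots,\nu_d$ with $\nu_i\cdot\nu_i=0$. Let $\partial_i:=\partial/\partial w_i$, and let $\C_i$ be its field of constants in $\K'\otimes\C$. By column operations, the $\partial_i$-Wronskian of
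\[
  1,w_i,\dots,w_i^j,\ \phi,w_i\phi,\dots,w_i^j\phi
\]
is a nonzero constant times $\Delta(\nu_i)$, so it vanishes. Elements of a differential field with vanishing Wronskian are linearly dependent over its constants. As $w_i$ is transcendental over~$\C_i$, we get $\phi\in\Fcal_0:=\bigcap_i\C_i(w_i)$.

Put $\Fcal_i:=\Fcal_0\cap\C_1\cap\dots\cap\C_i$. The field $\Fcal_{i-1}$ contains~$w_i$ and is stable under~$\partial_i$, with constants~$\Fcal_i$. Each of its elements lies in $\C_i(w_i)$, so it makes a Wronskian of the above form vanish for some~$j$. The same criterion, now used inside $\Fcal_{i-1}$, gives $\Fcal_{i-1}=\Fcal_i(w_i)$. Since $\Fcal_d=\C$, we have $\Fcal_0=\C(W)$. Finally, $\phi$ is real.
\end{proof}

\begin{lemma}\label{lem:perp}
For every matrix $a$ over~$\K$ with $k$ rows, the space $\{b\in(\K')^k:a^TJb=0\text{ in }\Omega\}$ has a basis in $\R(W)^k$. The same holds with the roles of $(\K,Z)$ and $(\K',W)$ exchanged.
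\end{lemma}
\begin{proof}
The operators $\delta_i:=\partial/\partial Z_i-(v_i/v_d)\,\partial/\partial Z_d$, for $i<d$, are coordinate derivations of~$\mathcal O$. They preserve $\K(W)$. Their common field of constants in~$\Omega$ is~$\K'$, as one sees by embedding $\Omega$ in a field of iterated Laurent series over~$\K'$.

Let $E\subseteq\Omega^k$ be spanned by the columns of~$a$ and all their iterated $\delta$-derivatives. The reduced echelon basis of~$E$ has entries in $\K(W)$. Applying $\delta_i$ to a basis vector gives a vector of~$E$ with zero pivot entries, which must be zero. So the entries also lie in~$\K'$, and hence in $\R(W)$ by Lemma~\ref{lem:field}. A vector $b\in(\K')^k$ is killed by every~$\delta_i$, so $a^TJb=0$ if and only if $b$ is $J$-orthogonal to~$E$. This is a linear system over $\R(W)$.
\end{proof}

\subsection{Construction of the family}

Take $n$ from Lemma~\ref{lem:smooth}. For almost every~$x$, put
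\[
  \Pi_x:=\{p\in\R[Z]^k:p^T\hat n_x=0\},\qquad
  \Ncal_x:=\{a\in\R(Z)^k:p^Ta=0\ \ \forall p\in\Pi_x\}.
\]
Then $\Ncal_x$ is the smallest $\R(Z)$-subspace whose span over~$\K$ contains the columns of~$\hat n_x$.

The vectors of degree at most~$j$ in~$\Pi_x$ are the solutions of the linear equations $\partial_Z^\alpha(p^T\hat n_x)|_{Z=x}=0$, indexed by multi-indices~$\alpha$. The coefficients of these equations lie in~$\mathcal S$. On each part of a countable measurable partition, a fixed finite subsystem suffices. So each vector $p_x$ in the reduced echelon basis of the solution space has coefficients in~$\mathcal S$.

Differentiate equation~$\alpha$ for~$p_x$ with respect to~$x_i$, and subtract equation $\alpha+e_i$. What remains is equation~$\alpha$ for the vector $\partial p_x/\partial x_i$ obtained by differentiating the coefficients. Thus $\partial p_x/\partial x_i$ is a solution with zero pivot entries, and it vanishes. So $p_x$ is a flat family.

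For each~$x$, finitely many of these vectors define~$\Ncal_x$. After a further countable partition, Cramer's rule gives a flat family of polynomial bases of~$\Ncal_x$. Pad them with zero columns to form~$M_x$. By~\eqref{eq:generic}, for almost every~$x$ some maximal minor of the basis is nonzero at $Z=x$. Hence the columns of $\hat n_x$ are combinations of the basis with coefficients in $\R[[Z-x]]$. Evaluating at $Z=x$ proves~(i).

For~(ii), parametrize the unit pairs locally as $(x,x+v(\theta))$. Both projections to~$\R^d$ are submersions, so the chain rule applies to functions in~$\Ccal^1$. The function $n(x)^TJn(x+v(\theta))$ vanishes almost everywhere, and so do all its iterated derivatives. Therefore $\hat n_x(Z)^TJ\hat n_y(W)=0$ in~$\mathcal O$ for almost every unit pair $(x,y)$.

Apply Lemma~\ref{lem:perp} to $a=\hat n_x$. By minimality of~$\Ncal_y$, we get $\hat n_x(Z)^TJM_y(W)=0$ in~$\Omega$. Apply the lemma again, to~$M_y$, and use minimality of~$\Ncal_x$. We get $M_x(Z)^TJM_y(W)=0$ in~$\Omega$. This is an identity in the coordinate ring of the quadric, so it holds at every unit pair.\qed

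\end{document}
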